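# THE ORDER OF MAGNITUDE OF THE TAILS UNDER TWO DIRICHLET PRIORS

Claude

*Autonomous unpublished manuscript*

Let $F$ and $G$ be drawn from Dirichlet priors whose parameters have supports unbounded below. We give necessary and sufficient conditions for their left tails to have the same almost sure envelopes, for an envelope to separate them, and for the existence of a joint distribution under which $F/G\to0$, or $F/G\to1$, at $-\infty$. It follows that two Dirichlet priors can have exactly the same upper and lower envelopes, although the order of magnitude of the tail of a single draw identifies the prior with probability one.

## 1. Introduction

Let $\alpha$ be a finite nonnull measure on $\mathbb R$, and write $\alpha(t)=\alpha((-\infty,t])$. Under the prior $\mathscr D_\alpha$ of Ferguson (1973), the masses given to the cells of a finite Borel partition have a Dirichlet distribution whose parameters are the $\alpha$-measures of the cells. Throughout, $F$ has distribution $\mathscr D_\alpha$, $G$ has distribution $\mathscr D_\beta$, and $\alpha(t)>0$, $\beta(t)>0$ for all $t$. Atoms are allowed. The symbols $O$, $o$, $\asymp$ and the word "eventually" refer to $t\to-\infty$ unless the context says otherwise. Right tails are handled by reflection.

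Call a positive nondecreasing function $h$ an *upper envelope* for $F$ if $F=O(h)$ a.s., and a *lower envelope* if $h=O(F)$ a.s. Using results of Fristedt (1967) and Fristedt and Pruitt (1971), Doss and Sellke (1982) found envelopes of both kinds. In terms of the unnormalized parameter, their argument gives, for each $c>1$,

$$\exp\left\{-\frac{c\log|\log\alpha(t)|}{\alpha(t)}\right\}\le F(t)\le\exp\left\{-\frac1{\alpha(t)|\log\alpha(t)|^{c}}\right\}\quad\text{eventually, a.s.}$$

They noted that such envelopes cannot be sharp, but that the two are fairly close. Since the same envelopes hold for every posterior, they concluded that data do not alter the order of magnitude of the tail. Their bounds remain the standard description of the tail (Ghosal and van der Vaart, 2017, Chapter 4). Later work settled which functions $F$ integrates (Feigin and Tweedie, 1989) and gave envelopes for other priors (Palacios Ramírez, de Carvalho and Gutiérrez, 2022).

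One might hope that better and better envelopes would pin down the order of magnitude of $F$. We show that they cannot, and we determine how much they miss. The method is to ask which changes of parameter can be detected by envelopes, and which can be detected by any statement at all about order of magnitude.

For $k\ge1$ put

$$B_k=\{t:2^{-k-1}<\beta(t)\le2^{-k}\},\qquad r_k=\sup_{t\in B_k}\frac{\alpha(t)}{\beta(t)},\qquad\delta_k=(r_k-1)^+,$$

with $r_k=0$ if $B_k$ is empty. A *coupling* is a joint distribution for $F$ and $G$. We prove the following equivalences, in which $e^{-c/0}$ and $0\log(e+1/0)$ are read as $0$.

| | Condition | Equivalent statement |
|---|---|---|
| (1) | $\sup r_k<\infty$ | Every upper envelope for $G$ is one for $F$. |
| (2) | $\sum e^{-c/\delta_k}<\infty$ for some $c>0$ | Every lower envelope for $F$ is one for $G$. |
| (3) | $\sum\delta_k^2<\infty$ | $F=o(G)$ a.s. under some coupling. |
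| (4) | $\sum r_k<\infty$ | $F=o(G)$ a.s. when $F$ and $G$ are independent. |
| (5) | $\sum r_k\log(e+1/r_k)<\infty$ | $F=o(G)$ a.s. under every coupling; equivalently, some upper envelope for $F$ is a lower envelope for $G$. |

The main results are the third line and its two-sided counterpart: $F/G\to1$ a.s. under some coupling if and only if

$$\int\frac{\big(\sqrt{d\alpha(t)}-\sqrt{d\beta(t)}\big)^2}{\alpha(t)+\beta(t)}<\infty.\tag6$$

When (6) fails, the order of magnitude of the tail distinguishes the two priors with probability one.

To see the distance between (2) and (3), let $\beta$ be continuous and let $\alpha(t)=\{1+\varepsilon(\beta(t))\}\beta(t)$ near $-\infty$, with $\varepsilon\ge0$ nondecreasing. Then $\delta_k=\varepsilon(2^{-k})$ for large $k$. The two priors have the same envelopes exactly when

$$\varepsilon(u)=O(1/\log|\log u|)\quad\text{as }u\to0.$$

No improvement of the Doss–Sellke envelopes can therefore detect a change of this size. Almost sure bounds of a more general kind, defined in Section 3, detect the change exactly when $\int_0\varepsilon(u)^2\,du/u=\infty$. This includes the much smaller change $\varepsilon(u)=|\log u|^{-1/2}$. For example, if $\beta$ has density proportional to $\exp(-|x|^p)$, a shift of location leaves all envelopes unchanged if and only if $p<1$. It leaves the order of magnitude unchanged, in the sense of (6), if and only if $p<2/3$.

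The proofs reduce $-\log F$ to an extremal process. The structure of such processes is classical (Resnick, 1987, Chapter 4), and they are known to arise as small-time limits of subordinators (Kella and Löpker, 2013). Robbins and Siegmund (1972) and Klass (1985) gave exact tests for sample extremes to cross a given boundary. Our results on envelopes are close in spirit to those tests, but they compare whole classes of boundaries for arbitrary $\alpha$ and $\beta$. Condition (2) has the form of Nakano's (1951) criterion for the equality of sequence spaces, and (4) is an analogue of Erickson's (1973) test for random walks.

Condition (6) gives a dichotomy like that of Kakutani (1948). It does not come from absolute continuity of the priors, which are mutually singular for distinct nonatomic parameters (Korwar and Hollander, 1973). We pass from total variation estimates to couplings by a theorem of Goldstein (1979). Jaffe (2022) takes a similar route for Brownian motion with a Cameron–Martin drift.

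## 2. Envelopes for the tails of $F$ and $G$

Let $\Pi$ be a Poisson process of unit intensity on $(0,\infty)^2$, and put

$$W(u)=\min\{w:(v,w)\in\Pi,\ v\le u\}.$$

Then $W$ is nonincreasing and right continuous, $W(u)$ is exponential with rate $u$, and $W(u)\to\infty$ as $u\to0$. Let $\gamma$ be an independent gamma process, $\gamma(u)$ having shape $u$ and scale $1$. Part (iii) below is a process form of the factorization of a gamma variable in Stuart (1962).

**LEMMA 1.** (i) *For $u<v$, the increment $W(u)-W(v)$ is independent of $\{W(v'):v'\ge v\}$, and*

$$P\{W(u)-W(v)>y\}=(1-u/v)e^{-uy},\qquad y\ge0.\tag7$$

*In particular, $\operatorname{Cov}(W(u),W(v))=\max(u,v)^{-2}$.*

(ii) *The locations $v$ and sizes $y$ of the jumps of $W$ form a Poisson process $N$ with intensity $e^{-vy}\,dv\,dy$, and $W(u)=\sum_{(v,y)\in N,\,v>u}y$.*

(iii) *With $M=\alpha(\mathbb R)$, the following has distribution $\mathscr D_\alpha$:*

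$$F(t)=\exp\{W(M)-W(\alpha(t))\}\,\frac{\gamma(1+\alpha(t))}{\gamma(1+M)}.\tag8$$

PROOF. Condition on $W(v)$ and on the points of $\Pi$ to the right of $v$. The lowest point over $(0,v]$ then has a uniform abscissa, and the points higher than it in that strip are again Poisson. This gives (i).

A sum of the form in (ii) has independent increments, and its Laplace transform is

$$\exp\Big\{-\int_u^\infty\Big(\frac1v-\frac1{v+s}\Big)dv\Big\}=\frac u{u+s}.$$

It therefore has the same law as $W$, which proves (ii).

For (iii), recall from Ferguson (1973) that $\gamma(\alpha(t))/\gamma(M)$ has distribution $\mathscr D_\alpha$. Put $Y(u)=e^{-W(u)}\gamma(1+u)$. For both $Y$ and $\gamma$, the ratios over disjoint intervals are independent and lie in $[0,1]$. For $u<v$ and $s>0$, (7) gives

$$E\Big(\frac{Y(u)}{Y(v)}\Big)^s=\frac{u(v+s)}{v(u+s)}\cdot\frac{\Gamma(1+u+s)\Gamma(1+v)}{\Gamma(1+u)\Gamma(1+v+s)}=\frac{\Gamma(u+s)\Gamma(v)}{\Gamma(u)\Gamma(v+s)}=E\Big(\frac{\gamma(u)}{\gamma(v)}\Big)^s.$$

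So $Y/Y(M)$ and $\gamma/\gamma(M)$ have the same law on $(0,M]$. ∎

We represent $G$ in the same way by copies $\Pi',W',\gamma'$. Any coupling of $W$ and $W'$ then yields a coupling of $F$ and $G$, and almost surely

$$\log F(t)=-W(\alpha(t))+O(1),\qquad\log G(t)=-W'(\beta(t))+O(1).\tag9$$

A statement holds eventually if and only if it holds on $B_k$ for all large $k$. Whenever $\delta_k>0$, we put $\varepsilon_k=\min(\delta_k,1)/2$ and fix $t_k\in B_k$ such that

$$\alpha(t_k)\ge(1+\varepsilon_k)b_k,\qquad\text{where }b_k=\beta(t_k).\tag{10}$$

**THEOREM 1.** (a) *Every upper envelope for $G$ is an upper envelope for $F$ if and only if* (1) *holds.*

(b) *Every lower envelope for $F$ is a lower envelope for $G$ if and only if* (2) *holds.*

PROOF. (a) Under (1) there is an integer $n$ with $\alpha(t)\le n\beta(t)$ eventually. The process $W(n\,\cdot)$ is distributed as the minimum of $n$ independent copies of $W$. So if $e^{-W(\beta)}=O(h)$ a.s., then $e^{-W(n\beta)}=O(h)$ a.s., and hence $F=O(h)$ a.s.

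If (1) fails, choose $x_n\downarrow-\infty$ with $\alpha(x_n)\ge4^n\beta(x_n)$. Put $y_n=2^n/\alpha(x_n)$. Let $h=e^{-y_n}$ on $(x_{n+1},x_n]$ and $h=1$ on $(x_1,\infty)$. Then

$$P\{W'(\beta(x_n))<y_n\}\le2^{-n},\qquad P\{W(\alpha(x_n))>y_n/2\}=\exp(-2^{n-1}).$$

By the Borel–Cantelli lemma and monotonicity, $G=O(h)$ a.s., while $F(x_n)/h(x_n)\to\infty$ a.s.

(b) Assume (2), and suppose that $h$ is not a lower envelope for $G$. Then

$$p=P\{\limsup\,[W(\beta(t))+\log h(t)]=\infty\}>0.$$

When $\delta_k>0$, we have $P\{W(2^{-k-1})>c2^{k+1}/\delta_k\}=e^{-c/\delta_k}$. Also $(\alpha-\beta)^+\le\delta_k2^{-k}$ on $B_k$. Hence

$$(\alpha(t)-\beta(t))^+\,W(\beta(t))\le2c\quad\text{eventually, a.s.}\tag{11}$$

Put $y(t)=n-\log h(t)$, with $n$ so large that $y>0$ on $(-\infty,-n]$. Let $D$ be the countable set of those $t\le-n$ that are rational or are discontinuities of $h$, and that satisfy $(\alpha(t)-\beta(t))^+y(t)\le2c$. By (11) and right continuity, with probability at least $p$ some $t\in D$ has $W(\beta(t))>y(t)$.

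Take $x_1<\dots<x_l$ in $D$. Let $E_i$ be the event that $i$ is the smallest index with $W(\beta(x_i))>y(x_i)$. This event depends only on the points of $\Pi$ over $(0,\beta(x_i)]$. Independently of it, the possibly empty rectangle

$$(\beta(x_i),\alpha(x_i)]\times(0,y(x_i)]$$

contains no point of $\Pi$ with probability at least $e^{-2c}$. If both events occur, then $W(\alpha(x_i))>y(x_i)$. Summing over $i$ and letting the finite set increase to $D$, we get

$$P\{W(\alpha(t))+\log h(t)>n\text{ for some }t\le-n\}\ge pe^{-2c}.$$

These events decrease with $n$, and $h\ne O(F)$ on their intersection. So $h$ is not a lower envelope for $F$.

Now suppose that (2) fails. Then $\sum e^{-n/\varepsilon_k}=\infty$ for every $n$, the sum being over those $k$ with $\delta_k>0$. Choose successive finite sets $K_1,K_2,\dots$ of such indices, with any two members of their union $K$ at least $2$ apart, such that

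$$1\le\sum_{k\in K_n}e^{-n/\varepsilon_k}\le2.$$

For $k\in K_n$ put $y_k=n/(\varepsilon_kb_k)$. By (10),

$$\sum_{k\in K}P\{W(\alpha(t_k))>y_k\}\le\sum_n2e^{-n}<\infty.$$

Since $F$ is monotone, $h(t)=\sup\{e^{-y_k}:k\in K,\ t_k\le t\}$ is a lower envelope for $F$.

The intervals $(b_k,2b_k]$, $k\in K$, are disjoint. So the events $\{W'(b_k)-W'(2b_k)>y_k+1/b_k\}$ are independent. By (7) they have probabilities $e^{-1-n/\varepsilon_k}/2$ for $k\in K_n$, and infinitely many of them occur. Along these indices $G(t_k)/h(t_k)\to0$, so $h$ is not a lower envelope for $G$. ∎

We next measure the gap between upper and lower envelopes, by asking how much lighter $\alpha$ must be than $\beta$ for an envelope to fit between $F$ and $G$.

**THEOREM 2.** (a) *Let $F$ and $G$ be independent. If* (4) *holds, then $F=o(G)$ a.s. Otherwise $\limsup F/G=\infty$ a.s.*

(b) *If* (5) *holds, there is a positive nondecreasing $h$ with $F=o(h)$ and $h=o(G)$ a.s. Otherwise there is a coupling with $\limsup F/G=\infty$ a.s., and so no upper envelope for $F$ is a lower envelope for $G$.*

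PROOF. We consider only indices with $B_k$ nonempty. On $B_k$,

$$W(\alpha(t))\ge W(r_k2^{-k}),\qquad W'(\beta(t))\le W'(2^{-k-1}).$$

Under independence, $P\{W(r_k2^{-k})\le2W'(2^{-k-1})\}\le4r_k$. So (4) implies that $W(\alpha(t))-W'(\beta(t))\to\infty$ a.s., which is the first half of (a).

Next let $y_k=2^{k+1}\log(e+1/r_k)$. Then

$$P\{W'(2^{-k-1})>y_k\}\le r_k,\qquad P\{W(r_k2^{-k})\le3y_k\}\le6r_k\log(e+1/r_k).$$

Let $h_0=e^{-2y_k}$ on $B_k$, and $h_0=1$ off these sets. Under (5), $F=o(h_0)$ and $h_0=o(G)$ a.s. Because $G$ is monotone, the same holds for $h(t)=\sup_{s\le t}h_0(s)$.

For the converses, choose $x_k\in B_k$ with $\alpha(x_k)\ge r_k2^{-k-2}$. Given powers of two $\lambda_k\ge1$, define

$$E_k=\{\Pi\text{ meets }(0,r_k2^{-k-2}]\times(\lambda_k2^{k-1},\lambda_k2^k]\},$$

$$D_k=\{W'(2^{-k})-W'(2^{-k+1})>\lambda_k2^{k+1}\}.$$

Then $P(E_k)=1-e^{-r_k\lambda_k/8}$ and $P(D_k)=e^{-2\lambda_k}/2$. The $D_k$ are independent. So are the $E_k$, along any set of indices on which the numbers $\lambda_k2^k$ are distinct. On $E_k\cap D_k$,

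$$W'(\beta(x_k))-W(\alpha(x_k))\ge2^k.$$

It thus suffices to make $E_k\cap D_k$ occur infinitely often. If (4) fails, take $\lambda_k=1$ and take $\Pi,\Pi'$ independent. The second Borel–Cantelli lemma then completes (a), and also proves (b) in this case.

There remains the case in which (4) holds and (5) fails. After discarding finitely many indices we have $r_k\le e^{-4}$. Let $\lambda_k\ge1$ be the power of two with

$$e^{-8\lambda_k}<r_k\le e^{-4\lambda_k}.$$

Then $\sum r_k\lambda_k=\infty$, and $P(E_k)\le\lambda_ke^{-4\lambda_k}/8\le P(D_k)$.

Group the indices according to the value of $\lambda_k2^k$. Each group is finite, and its $\lambda_k$ are distinct powers of two. List them in increasing order, starting with $\lambda$. The first term $r_k\lambda_k$ of the group is at least $e^{-8\lambda}$. The terms from the third on have sum at most

$$\sum_{i\ge3}\exp(-3\cdot2^{i-1}\lambda)\le e^{-8\lambda}.$$

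So the sum over a group is at most three times its largest term. Keep one index attaining that term in each group.

Along the indices kept, the $E_k$ are independent and $\sum P(E_k)=\infty$. Using a common sequence of uniform variables, couple the two sequences of indicators so that $1_{E_k}\le1_{D_k}$. Then draw $\Pi$ and $\Pi'$ from their conditional laws given their own indicators. Almost surely, $E_k\cap D_k=E_k$ occurs infinitely often. ∎

## 3. The order of magnitude of the tails of $F$ and $G$

Let $\mathscr F$ be the space of everywhere positive distribution functions, with the $\sigma$-field generated by evaluations. Call a measurable set $A\subset\mathscr F$

- *hereditary* if $H\in A$ and $H'=O(H)$ imply $H'\in A$;
- *invariant* if $H\in A$ and $H'\asymp H$ imply $H'\in A$.

An invariant set is an arbitrary statement about the order of magnitude of the tail. A hereditary set is an upper bound in the widest sense. Envelopes correspond to the special hereditary sets $\{H=O(h)\}$ and $\{h\ne O(H)\}$.

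Total variation distance will mean $\sup_A|P(A)-Q(A)|$. We use the following theorem of Goldstein (1979).

> Let $(X_n)$ and $(X_n')$ be random sequences in a standard Borel space. If the total variation distance between the laws of $(X_k)_{k\ge n}$ and $(X_k')_{k\ge n}$ tends to $0$, then the sequences can be coupled so that, almost surely, $X_n=X_n'$ for all large $n$.

The theorem applies to right continuous processes near $-\infty$, with $X_n$ listing the values at the rationals of $(-n,-n+1]$. By regular conditional distributions, a coupling of functions of our processes extends to the processes themselves, and two couplings with a common marginal can be joined.

Put $m=(\alpha+\beta)/2$. Write $d\alpha=(1+q)\,dm$ and $d\beta=(1-q)\,dm$, with $q$ Borel and $|q|\le1$. Since $q^2\le(\sqrt{1+q}-\sqrt{1-q})^2\le2q^2$, condition (6) says that

$$\int q(t)^2\,\frac{dm(t)}{m(t)}<\infty.$$

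**LEMMA 2.** *Under* (6), *the total variation distance between the laws of $\{W(\alpha(t)):t\le T\}$ and $\{W(\beta(t)):t\le T\}$ tends to $0$ as $T\to-\infty$.*

PROOF. Let $I_T=\int_{(-\infty,T]}q^2\,dm/m$, and take $T$ with $I_T\le1/4$. For $t\le T$, the Cauchy–Schwarz inequality gives

$$|\alpha(t)-m(t)|^2\le m(t)\int_{(-\infty,t]}q^2\,dm\le m(t)^2I_T.$$

Hence $\alpha(t)\ge m(t)/2$.

Fix $-\infty=x_0<x_1<\dots<x_n\le T$. Let $a_i$ and $m_i$ be the masses of $(x_{i-1},x_i]$ under $\alpha$ and $m$. The sequence $X_i=W(\alpha(x_i))$ is a Markov chain, with $X_0=\infty$ and $X_i=\min(X_{i-1},e_{a_i})$. Here $e_a$ denotes a fresh exponential variable of rate $a$, and $e_0=\infty$.

For $b>0$, the log likelihood ratio of the law of $\min(x,e_a)$ to that of $\min(x,e_b)$, at the point $z$, is $1_{\{z<x\}}\log(a/b)-(a-b)z$. Since $P\{e_a<x\}=aE\min(x,e_a)$, the Kullback–Leibler divergence is

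$$\{a\log(a/b)-a+b\}\,E\min(x,e_a)\le\frac{(a-b)^2}b\,E\min(x,e_a).$$

Now $EX_i=1/\alpha(x_i)$. By the chain rule, the divergence of $(W(\alpha(x_i)))_i$ from $(W(m(x_i)))_i$ is at most

$$\sum_{i:\,m_i>0}\frac{(a_i-m_i)^2}{m_i\,\alpha(x_i)}\le\sum_i\frac2{m(x_i)}\int_{(x_{i-1},x_i]}q^2\,dm\le2I_T.$$

Pinsker's inequality bounds the total variation distance by $\sqrt{I_T}$. The bound does not depend on the $x_i$, so it holds for the processes. The same is true with $\beta$ in place of $\alpha$. The distance in the lemma is therefore at most $2\sqrt{I_T}$, which tends to $0$. ∎

The next lemma stretches the jumps of $W$. It is related to the quasi-invariance of the gamma process under rescaling of its jumps (Tsilevich, Vershik and Yor, 2001), but here the rescaling acts on the logarithm of the process.

**LEMMA 3.** *Let $\varepsilon:(0,\infty)\to[0,1]$ be nondecreasing, with $\int_0^1\varepsilon(u)^2\,du/u<\infty$. Then two copies $W,W'$ can be coupled so that*

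$$W(u)-\{1+\varepsilon(u)\}W'(u)\to\infty\quad\text{a.s. as }u\to0.$$

PROOF. Put $\eta(u)=\varepsilon(u)+\sqrt u$. Let $N'$ be the process of jumps of $W'$, and let $N^*$ be its image under $(v,y)\mapsto(v,\{1+\eta(v)\}y)$. In both, the locations are Poisson with intensity $dv/v$, and the sizes are conditionally independent exponentials.

At location $v$, the divergence of the stretched exponential from the original one is $\eta(v)-\log\{1+\eta(v)\}\le\eta(v)^2/2$. So the divergence between the restrictions of $N^*$ and $N'$ to $\{v\le u\}$ is at most $\int_0^u\eta(v)^2\,dv/(2v)$, which tends to $0$ with $u$.

Apply Pinsker's inequality, and then Goldstein's theorem to the restrictions to the strips $2^{-n}<v\le2^{-n+1}$. We obtain a copy $N$ of $N'$ that agrees with $N^*$ on $\{v\le U\}$, for a random $U\in(0,1]$. Let $W$ have jumps $N$. As $\eta$ is nondecreasing,

$$W(u)\ge\{1+\eta(u)\}\{W'(u)-W'(U)\},\qquad u\le U.$$

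The difference in the lemma is thus at least $\sqrt u\,W'(u)-3W'(U)$. Finally, $P\{W'(2^{-k})\le2^{3k/4}\}\le2^{-k/4}$, so $\sqrt u\,W'(u)\to\infty$ a.s. ∎

**THEOREM 3.** *If* (3) *holds, there is a coupling with $F=o(G)$ a.s. Consequently $P\{F\in A\}\ge P\{G\in A\}$ for every hereditary $A$.*

*If* (3) *fails, there is a hereditary $A$ with $P\{G\in A\}=1$ and $P\{F\in A\}=0$. Consequently $P\{F=O(G)\}=0$ under every coupling.*

PROOF. Assume (3). Put $\eta_k=\delta_{k-1}+\delta_k$, and choose $k_0\ge2$ so that $\eta_k\le1/2$ for $k\ge k_0$. Define $g$ on $(0,2^{-k_0}]$ by $g(2^{-k})=2^{-k}(1+\eta_k)$ and linear interpolation. On $[2^{-k-1},2^{-k}]$,

$$g(u)\ge(1+\delta_k)u,\qquad g'=1+2\eta_k-\eta_{k+1}\ge\tfrac12.$$

Thus $g$ is increasing, $g(\beta(t))\ge\alpha(t)$ eventually, and

$$\int_0^{2^{-k_0}}(g'(u)-1)^2\,\frac{du}u=\log2\sum_{k\ge k_0}(2\eta_k-\eta_{k+1})^2<\infty.$$

It follows that the two measures with distribution functions $u(t)=\min(e^t,2^{-k_0})$ and $g(u(t))$ satisfy (6). Lemma 2 and Goldstein's theorem give copies $W,W''$ such that, almost surely, $W(g(u))=W''(u)$ for all small $u$. Lemma 3 with $\varepsilon=0$ gives a further copy $W'$ with $W''(u)-W'(u)\to\infty$. Eventually, then,

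$$W(\alpha(t))-W'(\beta(t))\ge W''(\beta(t))-W'(\beta(t)),$$

and the right side tends to infinity. By (9), $F=o(G)$ a.s.

Suppose now that (3) fails. We use (10), with sums restricted to those $k$ for which $\delta_k>0$. Then $s_n=\sum_{k\le n}\varepsilon_k^2\to\infty$. For a positive function $H$ put

$$L_n(H)=\sum_{k\le n}\varepsilon_k\{1+b_k\log H(t_k)\}.\tag{12}$$

Since $\sum b_k\le1$, the relation $H'=O(H)$ implies $\sup_n\{L_n(H')-L_n(H)\}<\infty$. Choose $n_j$ with $s_{n_j}\ge j^2$. The set

$$A=\{H\in\mathscr F:\limsup_jL_{n_j}(H)/s_{n_j}\le0\}$$

is then hereditary.

By Lemma 1(i), for any $c_k\ge0$ and $u_k\ge b_k$,

$$\operatorname{Var}\sum_{k\le n}c_kb_kW(u_k)\le\sum_{j,k\le n}c_jc_k2^{1-|j-k|}\le6\sum_{k\le n}c_k^2.\tag{13}$$

By (9) and (10), with remainders almost surely bounded in $n$,

$$L_n(G)=\sum_{k\le n}\varepsilon_k\{1-b_kW'(b_k)\}+O(1),$$

$$L_n(F)\ge\sum_{k\le n}\varepsilon_k\{1-b_kW((1+\varepsilon_k)b_k)\}+O(1).$$

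The first sum has mean $0$. The second has mean $\sum_{k\le n}\varepsilon_k^2/(1+\varepsilon_k)\ge2s_n/3$. Both have variance at most $6s_n$. Chebyshev's inequality and the Borel–Cantelli lemma give, almost surely,

$$L_{n_j}(G)/s_{n_j}\to0,\qquad\liminf_jL_{n_j}(F)/s_{n_j}\ge2/3.$$

Hence $G\in A$ and $F\notin A$ a.s. ∎

**THEOREM 4.** *If* (6) *holds, there is a coupling with $F(t)/G(t)\to1$ a.s. Consequently $P\{F\in A\}=P\{G\in A\}$ for every invariant $A$.*

*If* (6) *fails, there is an invariant $A$ with $P\{G\in A\}=1$ and $P\{F\in A\}=0$. Consequently $P\{F\asymp G\}=0$ under every coupling.*

PROOF. Assume (6). By (8), $-\log F(t)=Z_\alpha(t)+o(1)$, where

$$Z_\alpha(t)=W(\alpha(t))-W(M)+\xi,\qquad\xi=\log\{\gamma(1+M)/\gamma(1)\}\ge0.$$

On $(-\infty,T]$ the processes $Z_\alpha$ and $W(\alpha)$ have the same increments, and these are independent of their values at $T$. The total variation distance between the two processes is therefore at most that between $Z_\alpha(T)$ and $W(u)$, where $u=\alpha(T)$.

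By (7), $W(u)-W(M)$ is within distance $u/M$ of an exponential variable of rate $u$. Shifting such a variable by $y\ge0$ changes its law by $1-e^{-uy}$. So the distance is at most

$$u/M+E(1-e^{-u\xi}),$$

which tends to $0$ as $T\to-\infty$. The same holds for the process $Z_\beta$ associated with $G$. By Lemma 2 and Goldstein's theorem, we can arrange that $Z_\alpha=Z_\beta$ eventually, a.s. Then $F/G\to1$ a.s.

Suppose now that (6) fails. If (3) fails for the pair $(\alpha,\beta)$ or for the pair $(\beta,\alpha)$, then the set supplied by Theorem 3, or its complement, is the required invariant set. So assume that (3) holds for both pairs. We shall distinguish the priors by the places at which the tail jumps by a large factor.

Put $\rho(t)=\{\alpha(t)-\beta(t)\}/\{\alpha(t)+\beta(t)\}$. On $B_k$ we have $\rho^+\le\delta_k$, and $\int_{B_k}dm/m\le2(1+r_k)$. These bounds, and the same bounds for the reversed pair, give

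$$\rho(t)\to0,\qquad\int\rho^2\,\frac{dm}m<\infty.\tag{14}$$

In particular, $|\rho|$ is bounded away from $1$ on $(-\infty,0]$.

Let $S_\alpha$ be the set of jump points of $t\mapsto W(\alpha(t))$. By Lemma 1(ii), it is the image of a Poisson process with intensity $dv/v$ on $(0,M)$ under the map $v\mapsto\min\{t:\alpha(t)\ge v\}$. Off the atoms of $\alpha$ it is therefore Poisson with intensity $d\alpha(t)/\alpha(t)$. Each atom $t$ belongs to it independently, with probability $\alpha(\{t\})/\alpha(t)$. Consequently $\sum_{t\in S_\alpha\cap(T,0]}q(t)$ has mean

$$\mu_\alpha(T)=\int_{(T,0]}q\,\frac{d\alpha}\alpha$$

and variance at most $\int_{(T,0]}q^2\,d\alpha/\alpha$. Define $S_\beta$ and $\mu_\beta$ in the same way.

Let $s(T)=\int_{(T,0]}q^2\,dm/m$, which tends to infinity. Both variances are $O(s(T))$. By (14) and the Cauchy–Schwarz inequality,

$$\mu_\alpha(T)-\mu_\beta(T)=\int_{(T,0]}\frac{2q(q-\rho)}{1-\rho^2}\,\frac{dm}m\ge2s(T)-O\big(\sqrt{s(T)}\big).$$

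Choose $T_j\downarrow-\infty$ with $s(T_j)\ge j^2$. For a locally finite set $S$ put

$$R_j(S)=\frac1{s(T_j)}\Big\{\sum_{t\in S\cap(T_j,0]}q(t)-\mu_\beta(T_j)\Big\}.$$

Chebyshev's inequality and the Borel–Cantelli lemma give, almost surely,

$$R_j(S_\beta)\to0,\qquad\liminf_jR_j(S_\alpha)\ge2.\tag{15}$$

Neither statement is affected by adding or removing finitely many points.

It remains to recover these sets from the order of magnitude. For $H\in\mathscr F$ and integers $n\ge2$, let

$$J_n(H)=\{t:H(t)>nH(t-)\}.$$

This set is finite in every half-line $[T,\infty)$. Let $A$ be the measurable set of those $H$ such that, for all sufficiently large $n$, the set $J_n(H)\setminus J_{n+1}(H)$ is finite and $R_j(J_n(H))\to0$ as $j\to\infty$.

If $H'\asymp H$, there is an integer $C$ with $C^{-1}\le H'/H\le C$ on all of $\mathbb R$. For large $n$,

$$J_{nC^2}(H)\subset J_n(H')\subset J_{\lfloor n/C^2\rfloor}(H).$$

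If also $H\in A$, it follows that $J_n(H')$ differs from $J_n(H)$ by a finite set for all large $n$, and so $H'\in A$. Thus $A$ is invariant.

By Lemma 1(ii), the expected number of jumps of $W$ in $(0,1]$ of size at most $c$ is at most $c$. So the sizes of the jumps tend to infinity a.s. as their locations tend to $0$. The gamma factor in (8) has a positive limit. Hence, for every $n\ge2$, the set $J_n(F)$ differs from $S_\alpha$ by a finite set a.s. The same holds for $J_n(G)$ and $S_\beta$. By (15), $G\in A$ and $F\notin A$ a.s. ∎

For a single prior, the same arguments measure the extent to which bounds on the tail fail to be sharp.

**THEOREM 5.** *Let $\beta=\alpha$, and let $\varepsilon:(0,\infty)\to[0,1]$ be nondecreasing. If $\int_0^1\varepsilon(u)^2\,du/u<\infty$, there is a coupling with*

$$F(t)=o\big(G(t)^{1+\varepsilon(\alpha(t))}\big)\quad\text{a.s.}$$

*If the integral diverges and $\alpha$ is continuous, then under every coupling this relation has probability zero, even with $O$ in place of $o$.*

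PROOF. The first assertion follows from Lemma 3 and (9).

For the second, use (12), for large $k$, with $b_k=2^{-k}$, $\varepsilon_k=\varepsilon(2^{-k})$, and $t_k$ chosen so that $\alpha(t_k)=b_k$. Again $s_n\to\infty$, and we choose $n_j$ as before. Let $H=G^{1+\varepsilon(\alpha)}$. Up to almost surely bounded terms, $L_n(F)$ and $L_n(H)$ are sums with means $0$ and $-s_n$. By (13), their variances are at most $24s_n$. So, almost surely,

$$L_{n_j}(F)/s_{n_j}\to0,\qquad L_{n_j}(H)/s_{n_j}\to-1.$$

This excludes $F=O(H)$. ∎

**EXAMPLE 1.** Let $\beta$ have density proportional to $\exp(-|x|^p)$, where $p>0$. Let $\alpha(t)=\beta(t+\theta)$, where $\theta>0$. We have $(\log\beta)'(t)\sim p|t|^{p-1}$, and $|t|^p\sim k\log2$ on $B_k$. Hence

$$\log r_k\sim p\theta\,(k\log2)^{1-1/p}.$$

For the reversed pair the same formula holds with $-\theta$ in place of $\theta$. When $p<1$, the integrand in (6) is of order $|t|^{3p-3}$ near $-\infty$. There are four cases.

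- If $p<2/3$, then $F/G\to1$ a.s. under some coupling. No statement about order of magnitude detects the shift.
- If $2/3\le p<1$, the two priors have exactly the same upper envelopes and exactly the same lower envelopes. Nevertheless $\limsup F/G=\infty$ a.s. under every coupling, and the statistic (12) identifies the prior with probability one.
- If $p=1$, the upper envelopes are the same and the lower envelopes are not.
- If $p>1$, some upper envelope for $G$ is a lower envelope for $F$.

**EXAMPLE 2.** Let $\beta$ be the Cauchy distribution, and let $d\alpha(x)=(1+\frac12\sin x)\,d\beta(x)$. Integration by parts gives $\alpha(t)/\beta(t)=1+O(1/|t|)$, so (3) holds for both pairs. Thus $F=o(G)$ a.s. under one coupling and $G=o(F)$ a.s. under another. But (6) fails, because $\int_1^\infty x^{-1}\sin^2x\,dx=\infty$. Under no coupling does $F\asymp G$ have positive probability.

**EXAMPLE 3.** Let $\beta$ be continuous, and suppose that near $-\infty$

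$$\alpha(t)=\frac{\beta(t)}{|\log\beta(t)|\,(\log|\log\beta(t)|)^a}.$$

Then $r_k$ is of order $k^{-1}(\log k)^{-a}$. Independent draws satisfy $F=o(G)$ a.s. if and only if $a>1$. An envelope separates them if and only if $a>2$. For $1<a\le2$, the ordering holds with probability one but cannot be deduced from any pair of envelopes.

**REMARK 1.** Take $\varepsilon=0$ in Theorem 5. If $G=O(h)$ a.s., then $F=o(h)$ a.s., and $F$ has the same law as $G$. A similar argument applies to lower envelopes. So $O$ may be replaced by $o$ in our definition of an envelope, in agreement with the absence of sharp envelopes noted by Doss and Sellke. Theorem 5 shows that the slack is far more than a constant factor. For continuous $\alpha$, one draw can be placed eventually below the power $1+|\log\alpha(t)|^{-a}$ of another draw from the same prior if and only if $a>1/2$.

**REMARK 2.** A posterior parameter $\beta=\alpha+\sum_{i\le n}\delta_{X_i}$ agrees with $\alpha$ near $-\infty$, so (6) holds. This recovers the conclusion of Remark 2 of Doss and Sellke, and Theorem 4 gives its exact extent. The law of the order of magnitude of the tail is preserved by the changes of parameter that satisfy (6), and every other change makes it singular. By Example 1, the preservation of all envelopes is not enough to decide which case occurs.
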